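# A LOWER BOUND FOR HOEFFDING-TYPE INEQUALITIES FOR AUTOREGRESSIONS WITH TWELVE LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an autoregression of order $p$ with standard Gaussian noise and a regression function bounded by $a$, the constant in Tang's Hoeffding-type inequality is exponential in $p$. For every sufficiently large $a$ and all large $p$, an example is constructed that uses only twelve of the $p$ lags and requires a constant of at least $\exp(p^{1-c_0/a^2})$, where $c_0$ is universal. The example also limits the error exponent of tests based on sample means.

*Key words and phrases.* Nonlinear autoregression, Sparse lags, Metastability, Toom contours, Exponentially consistent tests.

## 1. Introduction

By Hoeffding's (1963) inequality, a mean of $n$ independent variables in $[0,1]$ exceeds its expectation by $x$ with probability at most $\exp(-2nx^2)$. Tang (2007) obtained an analogue for time series of order $p$. The main example of that paper covers the autoregressions

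$$X_i=H(X_{i-l_1},\dots,X_{i-l_k})+\xi_i,\qquad i\ge1,\tag{1}$$

where the $\xi_i$ are independent standard normal variables, $|H|\le a$, and the lags lie in $\{1,\dots,p\}$. Such a series has a unique invariant marginal law $\pi$. Tang's Lemma 2, Theorem 2 and Example 1 combine to give the following.

**Theorem 1** (Tang). *For each $a$ there is a constant $c_a$ such that, for every model (1), every initial distribution, every measurable $g:\mathbb R\to[0,1]$, all $x>0$ and all $n\ge e^{c_ap}/x$,*

$$\Pr\Big(\sum_{i=1}^n[g(X_i)-\pi(g)]\ge nx\Big)\le\exp\Big[-\frac{nx^2}{e^{c_ap}}\Big].$$

The factor $e^{c_ap}$ takes no account of the number $k$ of lags actually used. Later inequalities replace it by a mixing time [Paulin (2015)] or an inverse spectral gap [Fan, Jiang and Sun (2021)], which must then be bounded. Bounds free of $p$ are known when the influences of the lags sum to less than one [Chazottes, Gallo and Takahashi (2023), Alquier and Doukhan (2026)].

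There is a geometric reason to hope for a saving whenever $k$ is fixed. The series (1) is a noisy cellular automaton of dimension at most $k-1$, wound helically on about $p$ sites. The classical memories of this kind have lifetimes whose logarithm is at most of surface order. Toom's (1980) automaton on $L^2$ sites holds a bit for time $e^{cL}$ [Berman and Simon (1988)], and the stochastic Ising model on $L^D$ sites for time $e^{cL^{D-1}}$ [Thomas (1989)]. For twelve lags, surface order corresponds to $\exp(p^{10/11})$.

This paper shows that twelve lags can force a factor $\exp(p^{1-c_0/a^2})$, for every sufficiently large $a$ and all large $p$. Hence no fixed power of $p$ below one can replace $p$ in Theorem 1. I know of no earlier example that exceeds surface order with both the number of lags and the noise level fixed.

The example stores one bit in each residue class modulo three primes. Each bit is protected by a small copy of Toom's max–min rule. Very rarely, a bit is replaced by a majority of three bits. Between replacements, the Chinese remainder theorem makes all triples meet equally often, so the system behaves like a mean-field model. Protection by Toom's rule is an idea of Gács and Reif (1988). Fast transport combined with rare updates appears in De Masi, Ferrari and Lebowitz (1986) and Fatès (2013), where the update rate is a parameter sent to zero. Here the rare updates must be produced from noise of fixed strength, and the rates of helpful and harmful ones must nearly agree.

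Section 2 specifies the model and analyzes one protected bit. Section 3 proves the lower bound, and Section 4 applies it to tests. A concentration lemma is proved in the Appendix.

## 2. Assumptions

Let $Z_0=(X_{-p+1},\dots,X_0)$ and $P^n(Z_0;A)=\Pr(X_n\in A\mid Z_0)$. Tang's inequality is stated in terms of an upper bound for

$$R=\sum_{n=0}^\infty\sup_{Z_0,Z_0^*}\Big\|\frac1p\sum_{j=1}^p\big[P^{np+j}(Z_0;\cdot)-P^{np+j}(Z_0^*;\cdot)\big]\Big\|,$$

where $\|\cdot\|$ is the total variation norm. Put

$$K=8^9,\qquad s=a/7,\qquad\varepsilon=e^{-s^2/16},\qquad\gamma=\frac{9\log K}{\log(1/(K\varepsilon))}.$$

We assume $a\ge a_0$, where the universal constant $a_0$ is so large that $0<\gamma\le1/4$ and $2\varepsilon\le q_0$. Here $q_0$ is a small universal constant determined by Lemmas 1 and 2. Throughout, $a$ is fixed and $p$ is sufficiently large.

**The regression function.** Choose $\sigma$ with $\Pr(|\xi_i|<\sigma)=\varepsilon$. Call time $i$ a *vote* if $|\xi_i|<\sigma$, a *fault* if $|\xi_i|>s/2$, and *noisy* in either case. A fault has probability at most $\varepsilon^2$.

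Encode $b\in\{0,1\}^3$ by $c(b)=s(8b^1+4b^2+2b^3-7)\in[-a,a]$. To decode $x\in\mathbb R$, find the nearest $c(b)$, breaking ties upward. Set $\varphi(x)=b$ unless $|x-c(b)|<\sigma$. In that case set all three coordinates of $\varphi(x)$ equal to the majority of $b$. Let

$$r(y_1,y_2,y_3,y_4)=(y_1\wedge y_2)\vee(y_3\wedge y_4).$$

For twelve real arguments $x_{j1},\dots,x_{j4}$, $j=1,2,3$, define

$$H(x)=c(v^1,v^2,v^3),\qquad v^j=r\big(\varphi^j(x_{j1}),\dots,\varphi^j(x_{j4})\big).$$

This step function does not depend on $p$.

**The lags.** Put

$$\ell=\Big\lceil\frac{3\log p}{\log(1/(K\varepsilon))}\Big\rceil,\quad T=\ell(\ell+1),\quad M=T+2\ell+1,\quad w=\ell^4,\quad d=\Big\lfloor\frac p{2M}\Big\rfloor.$$

Note that $M+1\le1.1\,T$. Choose primes $d_1,d_2,d_3\in[d,2d]$ such that

$$k_1d_1+k_2d_2+k_3d_3\ne0\quad\text{for all integers }|k_j|\le w,\text{ not all zero}.\tag{2}$$

This is possible because, once $d_1\neq d_2$ are fixed, (2) excludes at most $(2w+1)^3$ values of $d_3$. The arguments $x_{j1},\dots,x_{j4}$ are read at the lags

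$$d_jT,\qquad d_j(T+\ell),\qquad d_j(T+\ell+1),\qquad d_jM,$$

all of which are at most $p$.

Write $X_i=c(V_i)+\xi_i$ and $Y_i=\varphi(X_i)$. For $i\ge1$,

$$Y_i=V_i\ \text{ if $i$ is not noisy},\qquad Y_i^j=\operatorname{maj}(V_i)\ \text{ for each $j$ if $i$ is a vote}.\tag{3}$$

The *cell* $[j,i]$ is the sequence of bits $Y^j_t$ with $t\equiv i\pmod{d_j}$. The bit $V_i^j$ is computed from this cell alone. The two cells $[j',i]$, $j'\ne j$, are its *partners* at time $i$.

**A single cell.** Let $(y_u)_{u\in\mathbb Z}$ be a binary sequence, and let $\{\alpha,\beta\}=\{\ell,\ell+1\}$ in either order. The *left parents* of a site $u$ are $u-T$ and $u-T-\beta$. Its *right parents* are $u-T-\alpha$ and $u-M$. A site with value 1 is a *birth* unless it has both a left parent and a right parent with value 1.

Number the times of a cell consecutively and take $\alpha=\ell$. The form of $r$ gives

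$$V_i^j=1\ \Longrightarrow\ \text{a left and a right parent of $i$ in $[j,i]$ have value }1.\tag{4}$$

The same statement holds for the complemented bits with $\alpha=\ell+1$.

The contours below are a helical version of Toom's; see also Swart, Szabó and Toninelli (2022). A *walk* is a finite sequence of points $(u,h)\in\mathbb Z^2$, where $u$ is called the site, with steps of seven possible kinds:

- *down*: $(-T-e\beta,\ 0)$ with $e\in\{0,1\}$;
- *across*: $(-\alpha+e\beta,\ 1)$ with $e\in\{-1,0,1\}$;
- *up*: $(T+\alpha+e\beta,\ -1)$ with $e\in\{0,1\}$.

Along a walk, $u+\alpha h$ is constant modulo $\beta$, so $u\bmod\beta$ and $h\bmod\beta$ determine each other. A down step lowers the site by at least $T$. An up step raises it by at most $M$, and an across step by at most 1.

The *size* $f$ of a walk is its number of across steps. A *corner* is a term that is neither entered by an up step nor left by a down step. Each up or down step excludes at most one term, so there are at least $f+1$ corners.

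If two corners are the same point, the part between them can be deleted. The merged term is a corner, and the other remaining terms keep their status. Repeating this *reduces* the walk to one whose corners are distinct points.

A *contour rooted at $u$* is a reduced walk from $(u,0)$ to $(u,0)$ with no site above $u$. It is *small* if $f<\ell$ and *large* if $\ell\le f<2\ell$. It is *carried* by a set of sites if that set contains the sites of all its corners. The sequence $y$ is *clean at $u$* if every site of $(u-M,u]$ with value 1 is the root of a small contour carried by births.

**Lemma 1.** (a) *A contour of size $f$ has at most $4f$ steps, and its sites lie within $f(M+1)$ of the root. Its corners occupy at least $\min(f+1,\ell)$ distinct sites.*

(b) *If $y$ is clean at $u-1$ but not at $u$, then $u$ is the root of a large contour carried by births.*

(c) *Let the sites of $(u-w,u]$ be open independently, each with probability at most $q\le q_0$. The probability that $u$ is the root of a small contour carried by open sites is at most $2q$. For a large contour it is at most $8^{8\ell}q^\ell$.*

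*Proof.* (a) Since $h$ returns to 0, there are $f$ up steps. The total rise of the site is therefore at most $f(M+1)$. This bounds the range and allows at most $2f$ down steps.

If $h$ takes at most $\beta$ values, distinct corners have distinct sites. Otherwise at least $\beta$ consecutive values of $h$ are entered by an across step, because the walk is closed. Following the down steps after such a step leads to a corner with the same $h$. These corners give $\beta\ge\ell$ sites that are distinct modulo $\beta$.

(b) Here $y_u=1$. Also $u$ is not a birth, since a birth carries the one-point contour. So a left parent and a right parent are roots of small contours carried by births. Step down to the left parent, follow its contour, step across to the right parent, follow its contour translated to $h=1$, and step up. The corners of this walk are those of the two contours, and its size is at most $2\ell-1$. Its reduction is a contour carried by births, and by hypothesis it is not small.

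(c) By (a), a given root has at most $8^{4f}$ contours of size $f$, and at most $8^{8\ell}$ large contours. The first probability is at most $\sum_{f\ge0}8^{4f}q^{f+1}\le2q$. The second follows from the union bound as well. □

Spoiling a clean cell thus takes at least $\ell$ births. The next lemma shows that almost the same number of zeros can repair an arbitrary cell. Put

$$L=4\ell T,\qquad\Gamma=\{u\in(-M,0]:\beta\mid u\}.$$

Each residue class modulo $\beta$ has between $\ell$ and $\ell+4$ elements in $(-M,0]$.

**Lemma 2.** *Let the sites of $[1,L]$ be open independently, each with probability at most $q\le q_0$. There is an event $G$, determined by these sites, with $\Pr(G)\ge e^{-\ell}$ and the following property. On $G$, every sequence $y$ that vanishes on $\Gamma$, and whose births in $[1,L]$ are open, is clean at $L$.*

*Proof.* Suppose that $y$ vanishes on $\Gamma$, and that some $v\in(L-M,L]$ has value 1 but is not the root of a small contour carried by births. We extract a set of births in $[1,L]$ from a family that does not depend on $y$.

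Start at $(v,h_0)$, where $\beta\mid v+\alpha h_0$. Apply the down–across–up construction of Lemma 1(b) recursively, without reducing, and stop at births and at nonpositive sites. This gives a closed walk with sites in $(-M,v]$, whose corners are exactly the stopping points.

The recursion has depth at most $L/T=4\ell$, so $h_0\le h\le h_0+4\ell$. Hence at most five distinct points of the walk share a site. Let $h_1,\dots,h_\nu$ be the second coordinates of the successive terms with nonpositive site. These sites have value 1 and so lie outside $\Gamma$. Therefore no $h_k$ with $k\ge1$ is a multiple of $\beta$.

*Case 1: $\lfloor h_{k+1}/\beta\rfloor>\lfloor h_k/\beta\rfloor$ for some $1\le k<\nu$.* Reduce the part of the walk between these two terms, and let $f$ be its size. A multiple of $\beta$ lies strictly between $h_k$ and $h_{k+1}$. So $f\ge h_{k+1}-h_k\ge2$, and there are at most $f-2$ up steps. The end sites differ by less than $M$, so there are at most $2f$ down steps.

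There are at least $f-1$ interior corners. They are births in $[1,L]$ and occupy at least $f/10$ sites. Since $h_k$ lies less than $f$ below a multiple of $\beta$, there are at most $f(\ell+4)$ possible starting sites. Thus at most $f(\ell+4)8^{4f}$ sets of births arise for each $f\ge2$.

*Case 2: there is no such $k$.* If $\nu\ge1$, then $h_\nu-h_1\le\beta-1\le\ell$. In that event, replace the part between the first and last nonpositive terms by one step of a new kind, a *jump*, which is null if $\nu=1$. Then delete loops between coinciding corners with positive sites until none remain. Let $f$ be the resulting size.

If no jump remains, the walk is a translate in $h$ of a contour carried by births, so $f\ge\ell$ by the choice of $v$.

If the jump remains, the number of up steps is $f+h_\nu-h_1\le f+\ell$. After the jump the site rises by more than $L-M$. Hence $(M+1)(f+\ell+1)\ge4\ell T$, which again gives $f\ge\ell$. There are then at most $2f$ up steps and at most $(2fM+f+M)/T\le3f$ down steps.

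In either event the walk has at most $7f$ steps and at least $f$ corners with positive sites. These are births and occupy at least $f/5$ sites. The displacement of the jump is determined by the other steps. So at most $M9^{7f}$ sets of births arise for each $f\ge\ell$.

Let $\mathcal W$ be the family of all sets that can arise in these two cases. Let $G$ be the event that no member of $\mathcal W$ is entirely open. For small $q_0$ and large $\ell$,

$$\sum_{S\in\mathcal W}q^{|S|}\le(\ell+4)\sum_{f\ge2}f8^{4f}q^{f/10}+M\sum_{f\ge\ell}9^{7f}q^{f/5}\le\frac\ell2.$$

Decreasing events are positively correlated under a product measure [Harris (1960)]. Hence $\Pr(G)\ge\prod_{S\in\mathcal W}(1-q^{|S|})\ge e^{-\ell}$. □

## 3. Main inequality

Suppose first that $Z_0\in(-\infty,-a]^p$, and set $Y_i=(0,0,0)$ for all $i\le0$. Extend $(\xi_i)$ to an independent standard normal sequence indexed by $\mathbb Z$. A cell is clean at time $i$ if it is clean at its latest time not exceeding $i$. All cells are clean up to time 0. By (3) and (4), every birth is noisy.

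Let $J_i^j=\{i-d_jv:0\le v<w\}$ and $W=4dw$. The following events depend only on the noise. Contours and parents refer to the cell $[j,i]$.

- $B_i^j$: some parent of $i$ is the root of a small contour carried by noisy times.
- $C_i^j$: $i$ is the root of a large contour carried by noisy times.
- $E_i^j$: number the times of $[j,i]$ so that $i$ is site $L$. Every time $t$ corresponding to $\Gamma$ is a vote at which $B_t^{j'}$ fails for both $j'\ne j$, and $G$ occurs with the noisy times as open sites.

Call a time $t$ *$j$-suspect* if it is a fault, or if it is a vote and $B_t^{j'}$ occurs for some $j'\ne j$. Let $A_i^j$ be the union of two events:

1. $i$ is the root of a large contour carried by $j$-suspect times;
2. $C_i^j\cup E_i^j$ occurs together with $C^{j'}_{t-d_{j'}v}$ for some $t\in J_i^j$, $j'\ne j$ and $1\le v\le4w$.

By (4),

$$\text{if $[j,t]$ is clean at time $t-1$ and $V_t^j=1$, then $B_t^j$ occurs.}\tag{5}$$

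**Lemma 3.** *The following bounds hold:*

$$\Pr(B_i^j)\le16\varepsilon,\quad\Pr(C_i^j)\le(K\varepsilon)^\ell,\quad(\varepsilon/K)^\ell\le\Pr(E_i^j)\le\varepsilon^\ell,\quad\Pr(A_i^j)\le(K\varepsilon)^{2\ell}.$$

*Each event is determined by the noise on a set $i-\mathcal K$, where $\mathcal K$ does not depend on $i$ and consists of at most $\kappa=(5w)^3$ nonnegative integers. For $C_i^j$ and $E_i^j$ one may take $\mathcal K\subset[0,W)$.*

*Proof.* By Lemma 1(a), $B_i^j$ depends on $J_i^j\setminus\{i\}$ and $C_i^j$ depends on $J_i^j$. Since $L+M<w$, the statements about $\mathcal K$ follow. The first two bounds follow from Lemma 1(c) with $q=2\varepsilon$.

By (2), the sets $\bigcup_{j'\ne j}J_t^{j'}$, for $t\in J_i^j$, are pairwise disjoint. Hence Lemma 2 gives

$$\varepsilon^\ell\ge\Pr(E_i^j)\ge[\varepsilon(1-32\varepsilon)]^{\ell+4}e^{-\ell}\ge(\varepsilon/K)^\ell.$$

For the same reason, the times in $J_i^j$ are $j$-suspect independently, each with probability at most $33\varepsilon^2$. The first part of $A_i^j$ thus has probability at most $8^{8\ell}(33\varepsilon^2)^\ell$.

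The event $C_i^j\cup E_i^j$ requires one of at most $8^{8\ell}+1$ fixed subsets of $J_i^j$, each with at least $\ell$ elements, to be entirely noisy. For $j'\ne j$, the sets $J_i^j$ and $J_{t'}^{j'}$ share at most one time. So the second part has probability at most

$$8w^2(8^{8\ell}+1)\,8^{8\ell}(2\varepsilon)^{2\ell-1}.$$

The sum of the two bounds is at most $(K\varepsilon)^{2\ell}$ for large $\ell$. □

We keep track of the cells that may be unclean by means of flags. No cell is flagged up to time 0. For $i\ge1$, define two indicators from the flags at time $i-W$:

- $\chi_i^j=1$ if, for some $t\in J_i^j$, both partners of $[j,i]$ at $t$ were flagged;
- $\psi_i^j=1$ if $[j,i]$ was flagged and none of its partners at times $t\in J_i^j$ was.

At time $i$, the flag of $[j,i]$ is set if $A_i^j$ occurs, or if $C_i^j$ occurs and $\chi_i^j=1$. Failing that, it is removed if $E_i^j$ occurs and $\psi_i^j=1$. No other change is made. The flags at time $i$ depend only on the noise up to time $i$.

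**Lemma 4.** *At every time, every unflagged cell is clean.*

*Proof.* We use induction on $i$. Suppose that $[j,i]$ is unflagged at time $i$, so that $A_i^j$ fails.

We first make an observation for the case where $C_i^j\cup E_i^j$ occurs. Consider a partner at $t\in J_i^j$ that was unflagged at time $i-W$. It was clean then, by induction. Since the second part of $A_i^j$ fails, Lemma 1(b) shows that it is still clean at time $t-1$.

Suppose that $E_i^j$ occurs and $\psi_i^j=1$. At each time $t$ corresponding to $\Gamma$, the observation and (5) give $V_t^{j'}=0$ for both $j'\ne j$. Since $t$ is a vote, $Y_t^j=0$. By Lemma 2 the cell is clean at time $i$.

Otherwise the cell was unflagged, and hence clean, at time $i-1$. If it is not clean at time $i$, then $i$ is the root of a large contour carried by births. So $C_i^j$ occurs, and therefore $\chi_i^j=0$. A birth $t\in J_i^j$ that is not a fault is a vote with $V_t^{j'}=1$ for both $j'\ne j$. At least one of these two partners is clean at time $t-1$, so $t$ is $j$-suspect by (5). Thus $A_i^j$ occurs, a contradiction. □

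Put

$$\theta=K^{-3\ell}=p^{-\gamma+o(1)},\qquad m=\theta d,\qquad N=p\big\lfloor p^{-1}\exp(p^{1-2\gamma})\big\rfloor.$$

**Lemma 5.** *With probability tending to one as $p\to\infty$, at most $2m$ cells are flagged at each time up to $N$.*

*Proof.* Let $z=m/100$. For each $j$ and each interval of $[1,N]$, apply Lemma 6 of the Appendix with this $z$. Use its upper bound for the sums of $I(A_i^j)$, $I(C_i^j)$, $I(E_i^j)$ and $\chi_i^jI(C_i^j)$, where $I$ denotes an indicator. Use its lower bound for the sum of $\psi_i^jI(E_i^j)$. Lemma 3 verifies the hypotheses. Since $z/\kappa^2=p^{1-\gamma+o(1)}$, all these bounds hold outside an event of probability at most $15N^2e^{-z/\kappa^2}=o(1)$. Assume that they hold.

Let $Q=d_1d_2d_3$. Then $W\le Q\le p^3\le(K\varepsilon)^{-\ell}$. Every change of a flag requires one of the events $A_i^j,C_i^j,E_i^j$. Consequently,

$$\text{at most }9(2+z)\le m/10\text{ changes occur in any $Q$ consecutive times}.\tag{6}$$

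Suppose that the number of flags first exceeds $2m$ at $t_1\le N$. Let $t_0$ be the last earlier time at which it is below $m$. By (6), $t_1-t_0>2Q$. Divide $(t_0,t_1]$ into a first piece of length $Q$, a middle interval $\mathcal I$ made of blocks of length $Q$, and a last piece of length less than $Q$.

Fix a block of $\mathcal I$ and consider the times $i-W$, for $i$ in that block. They lie in $(t_0,t_1)$. By (6), at least $0.9m$ cells are flagged at all of these times, and at most $3m$ cells are flagged at any of them. For $i$ uniform in the block, the residues modulo $d_1,d_2,d_3$ are independent and uniform. Hence, summing over the block and over $j$,

$$\frac1Q\sum_{i,j}\chi_i^j\le3w(3\theta)^2,\qquad\frac1Q\sum_{i,j}\psi_i^j\ge\frac{0.9m}{2d}(1-6w\theta)\ge\frac\theta5.$$

Let $N_A$, $N_C$ and $N_E$ be the sums of $I(A_i^j)$, $\chi_i^jI(C_i^j)$ and $\psi_i^jI(E_i^j)$ over $i\in\mathcal I$ and $j=1,2,3$. The assumed bounds give

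$$\begin{aligned}
N_A&\le6|\mathcal I|(K\varepsilon)^{2\ell}+3z,\\
N_C&\le54|\mathcal I|w\theta^2(K\varepsilon)^\ell+3z,\\
N_E&\ge|\mathcal I|\theta(\varepsilon/K)^\ell/10-3z.
\end{aligned}$$

At most $m/5+N_A+N_C$ flags are created during $(t_0,t_1]$.

To count removals, take a pair $(i,j)$ counted by $N_E$ for which $A_i^j$ fails. Then $\chi_i^j=0$, so $[j,i]$ is flagged at time $i-W$ and unflagged at time $i$. Its flag was therefore removed during $(i-W,i]\subset(t_0,t_1]$. One removal accounts for at most $W/d=4w$ such pairs. So there are at least $(N_E-N_A)/(4w)$ removals.

The number of flags increases by more than $m$ over $(t_0,t_1]$. It follows that

$$m<\frac m5+12z+|\mathcal I|\Big[12(K\varepsilon)^{2\ell}+54w\theta^2(K\varepsilon)^\ell-\frac{\theta(\varepsilon/K)^\ell}{40w}\Big].$$

Since $0<\gamma\le1/4$ implies $\varepsilon\le K^{-7}$, the bracket is at most

$$\varepsilon^\ell K^{-5\ell}\big[12+54w-K^\ell/(40w)\big]<0.$$

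This gives $m<0.32m$, a contradiction. □

The lower bound follows from Lemmas 4 and 5. Let $g_0(x)=\min\{1,\max\{0,x\}\}$.

**Theorem 2.** *There are universal constants $a_0$ and $c_0$ with the following property. For every $a\ge a_0$ and all sufficiently large $p$, the twelve-lag autoregression of Section 2 satisfies*

$$R\ge\exp(p^{1-c_0/a^2}).\tag{7}$$

*Moreover, for $g=g_0$ or for $g=1-g_0$,*

$$\Pr\Big(\sum_{i=1}^n[g(X_i)-\pi(g)]>\frac n4\Big)\ge\exp\Big[-\frac n{\exp(p^{1-c_0/a^2})}\Big]\tag{8}$$

*for every initial distribution, including the stationary one, and all sufficiently large $n$. The same conclusions hold with a continuous regression function bounded by $a$, if that function is allowed to depend on $p$.*

*Proof.* Let $Z_0\in(-\infty,-a]^p$. Unless $i$ is a fault, $g_0(X_i)=V_i^1$. By (5) and Lemma 4, $g_0(X_i)>0$ therefore requires a fault, or $B_i^1$, or a flag on $[1,i]$ at time $i-1$.

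In a block of $d_1$ consecutive times, each cell $[1,i]$ appears once, and its flag does not change before it appears. On the event of Lemma 5, the third possibility thus occurs at most $2m\lceil N/d_1\rceil\le4\theta N$ times up to time $N$. Hence

$$\frac1N\sum_{i=1}^N\mathrm E\big(g_0(X_i)\mid Z_0\big)\le\varepsilon^2+16\varepsilon+4\theta+o(1)\le\frac1{20},\tag{9}$$

uniformly over these $Z_0$.

Only (3) and (4) were used about the dynamics. Both hold for the complemented bits with $\alpha$ and $\beta$ exchanged. So, for $Z_0\in[a,\infty)^p$,

$$\frac1N\sum_{i=1}^N\mathrm E\big(1-g_0(X_i)\mid Z_0\big)\le\frac1{20}.\tag{10}$$

To obtain a continuous function, convolve $H$ with a smooth probability density supported in $[-\tau,\tau]^{12}$. This changes $H$ only where an argument is within $\tau$ of a discontinuity of $\varphi$. These discontinuities are finite in number and lie in $[-6s,6s]$. From the initial states above, the two series driven by the same noise therefore agree up to time $N$, except with probability $O(N\tau)$. For small $\tau$, (9) and (10) persist with $1/10$ in place of $1/20$. The rest of the proof uses only these weaker bounds and $|H|\le a$.

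Testing the first $N/p$ terms of $R$ against $g_0$ gives $R\ge0.8N/p\ge\exp(p^{1-3\gamma})$. Since $\log(1/\varepsilon)=a^2/784$, we have $3\gamma\le c_0/a^2$ for a universal $c_0$. This proves (7).

Suppose that $\pi(g_0)\le1/2$, and take $g=g_0$. The other case uses $g=1-g_0$ and (9) in the same way. Divide time into cycles of length $p+N$, and let $\Phi$ be the standard normal distribution function. Whatever the past, the first $p$ observations of a cycle all exceed $a$ with probability at least $\Phi(-2a)^p$. Given this, (10) and Markov's inequality show that $g$ averages at least $4/5$ over the next $N$ observations with probability at least $1/2$.

Let $n\ge16(p+N)$. If both events occur in every complete cycle, then

$$\frac1n\sum_{i=1}^ng(X_i)\ge\frac45\cdot\frac{16}{17}>\frac34\ge\pi(g)+\frac14.$$

The probability in (8) is therefore at least $[\Phi(-2a)^p/2]^{n/N}$. For large $p$ this exceeds $\exp[-n\exp(-p^{1-3\gamma})]$. □

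**Remark 1.** For fixed $a\ge a_0$, a gap remains between the power $1-c_0/a^2$ in Theorem 2 and the power 1 in Theorem 1. Apart from logarithmic factors, it comes from the ratio $K^{2\ell}$ between the bounds on $\Pr(C_i^j)$ and $\Pr(E_i^j)$. Whether a fixed $a$ and a fixed number of lags can give $e^{cp}$ is not settled here. The number twelve and the constants $a_0,c_0$ have not been optimized.

**Corollary 3.** *Let $\rho<1$. For every sufficiently large $a$, Theorem 1 becomes false if $e^{c_ap}$ is replaced by $\exp(c_ap^\rho)$, whatever the value of $c_a$. It remains false when restricted to stationary series with twelve lags and continuous $H$ and $g$, even if any prefactor and any threshold on $n$ depending on the model are allowed.*

*Proof.* Take $a\ge a_0$ with $1-c_0/a^2>\rho$ and take $p$ large. Compare with (8) at $x=1/4$ as $n\to\infty$. □

## 4. Application

Tang (2007) tests a transition density $f_0$, with invariant marginal law $\pi_0$, against densities whose invariant mean of $g$ is at least $\pi_0(g)+\delta$. The test is

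$$\phi_n=I\Big(n^{-1}\sum_{i=1}^ng(X_i)>\pi_0(g)+\delta/2\Big).$$

For Gaussian mixture autoregressions with continuous regression functions bounded by $a$, both error probabilities are eventually at most $e^{-n\lambda}$, with $\lambda\ge\delta^2e^{-O(p)}$. One might expect a much better exponent under a prior that selects only a few lags.

**Example 1.** Let $a\ge a_0$, let $p$ be large, and let $f_0$ be the continuous twelve-lag model of Theorem 2. It belongs to Tang's family, with a point mass as mixing distribution. Take $g$ from that theorem and $0<\delta\le1/2$. By (8), for every initial distribution,

$$\limsup_{n\to\infty}\,-\frac1n\log\mathrm E_{f_0}(\phi_n)\le\exp(-p^{1-c_0/a^2}).$$

Thus $\lambda\le\exp(-p^{1-c_0/a^2})$ for this test, even when the twelve lags are known. The conclusion concerns the sample-mean test; it makes no claim about tests that estimate the transition density.

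## Appendix

The next lemma adapts the coloring argument of Janson (2004) to weights that depend on the past.

**Lemma 6.** *Let $(\xi_t)_{t\in\mathbb Z}$ be independent, and let $\mathcal K$ be a nonempty set of at most $\kappa$ integers. For $i$ in a finite set of integers, let the event $D_i$ be determined by $(\xi_t)_{t\in i-\mathcal K}$. Let $\zeta_i\in\{0,1\}$ be determined by $(\xi_t)_{t<i-\max\mathcal K}$. Put $S=\sum\zeta_iI(D_i)$ and $\Lambda=\sum\zeta_i\Pr(D_i)$. Then, for $z>0$,*

$$\Pr(S\ge2\Lambda+z)\le e^{-z/\kappa^2},\qquad\Pr(S\le\Lambda/2-z)\le e^{-z/\kappa^2}.$$

*Proof.* Each set $i-\mathcal K$ meets fewer than $\kappa^2$ of the others. So the indices can be divided into $\kappa^2$ classes, within each of which the sets are disjoint. For $t=\pm1$ and a class $c$, let

$$U_c=\sum_{i\in c}\zeta_i\big[tI(D_i)-(e^t-1)\Pr(D_i)\big].$$

If $i$ is the largest index in $c$, then $\zeta_i$ and all earlier summands are determined by variables outside $i-\mathcal K$. Integrating out the variables in $i-\mathcal K$ contributes a factor of at most one to $\mathrm Ee^{U_c}$. By induction, $\mathrm Ee^{U_c}\le1$. Convexity of the exponential now gives

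$$\mathrm E\exp\big\{\kappa^{-2}[tS-(e^t-1)\Lambda]\big\}\le1.$$

Both bounds follow from Markov's inequality, since $e-1<2$ and $1-e^{-1}>1/2$. □
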